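\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\vac}{|\mathrm{vac}\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Prob}{Prob}

\title{Heisenberg-Limited Learning of the Fermi-Hubbard Model\\ with Static On-Site Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

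\begin{document}
\maketitle

\begin{abstract}
We show that the Fermi-Hubbard model on any bounded-degree graph can be learned at the Heisenberg limit with no gates applied during the evolution. The only control is a static on-site potential whose strength depends on neither the precision $\eps$ nor the number of sites $N$. Each coefficient is obtained with failure probability $\eta$ in total evolution time $\OO(\eps^{-1}\log\eta^{-1})$, independently of $N$. Earlier protocols for this model insert $\tilde\OO(N\eps^{-2})$ gates. The proof constructs potentials with prescribed, uniformly localized eigenstates on an arbitrary bounded-degree graph. Lower bounds show that neither the constant strength nor the adaptivity of the protocol can be dispensed with.
\end{abstract}

\section{Introduction}

Hamiltonian learning asks for the coefficients of a Hamiltonian, given access to its time evolution. Precision $\eps$ requires total evolution time $\Omega(\eps^{-1})$, which is called the Heisenberg limit. Huang, Tong, Fang, and Su \cite{HTFS} first reached this limit for many-body spin systems, by decoupling the system with rapid random gates. For broad classes of Hamiltonians, some control during the evolution is unavoidable \cite{DOS}. It is therefore natural to ask how little control suffices.

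For the Fermi-Hubbard model on a bounded-degree graph with $N$ sites, Ni, Li, and Ying \cite{NLY} obtained total evolution time $\tilde\OO(\eps^{-1}\log\eta^{-1})$, where $\eta$ is the failure probability per coefficient. Their protocol inserts $\tilde\OO(N\eps^{-2}\log\eta^{-1})$ single-site phase gates, at intervals as short as $\Theta(\eps)$, and they ask whether the number of gates can be reduced. Mirani and Hayden \cite{MH} added chemical potentials and complex hopping amplitudes, with evolution time $\OO(\eps^{-1})$, $\OO(N)$ ancillary modes, and again $\tilde\OO(N\eps^{-2})$ gates. A phase gate is a pulse of an on-site potential, so fitting such gates into these intervals takes rapidly switched potentials of strength $\Omega(\eps^{-1})$.

More is known for qubits. Control of constant strength \cite{DOS} or at a constant time resolution \cite{BLMT} suffices if multi-qubit operations can cancel the current estimate of the Hamiltonian. Recent pulsed protocols with long time steps include \cite{SLO,ST}. Brahmachari, Zhu, Marvian, and Tong \cite{BZMT} use static single-qubit fields of $\eps$-independent strength for systems of fixed size. The best scalable result with static single-site fields is due to Shin, Lee, Marvian, and Tong \cite{SLMT}. On a $D$-dimensional qubit lattice, they learn all coefficients in time $\OO(\eps^{-1}\log^D(\eps^{-1})\log^2(N/\eta))$, with a field strength polylogarithmic in $\eps^{-1}$. Their fields delay thermalization for a finite time, and their simultaneous probes are a distance of order $\log\eps^{-1}$ apart. They mention Fermionic lattices as a further direction.

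This paper removes the inserted gates from the theorem of \cite{NLY} altogether. We use a static potential of constant strength, lose no factor of $\log\eps^{-1}$ in the evolution time, and allow graphs of exponential growth. To our knowledge, no earlier protocol for an interacting many-body model attains a size-independent $\OO(\eps^{-1})$ evolution time with static single-site control of constant strength. Our argument uses the form of the Hubbard interaction, so it does not cover the general qubit Hamiltonians of \cite{SLMT}.

The main step is an inverse spectral theorem: on a matching of the graph, a bounded potential can trap two eigenstates near most edges at once, while keeping the two ends of each such edge in resonance. The idea of prescribing the eigenvalues and solving for the potential goes back to Craig \cite{Craig} and P\"oschel \cite{Poschel}, who used KAM iterations on $\mathbb{Z}^D$. We use a continuity argument instead, based on a path expansion written in terms of the prescribed eigenvalues. Small denominators are controlled by fractional moments, as in Aizenman and Molchanov \cite{AM}. The outer loop, which halves the error and doubles the evolution time, follows robust phase estimation \cite{KLY} and its adaptive many-body versions \cite{DOS,BLMT}.

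\section{Main results}

\subsection{Preliminaries and notations}

Let $G$ be a known graph with $N$ sites and degrees at most $d$, where $d\ge2$. Write $c_{x\sigma}$ for the annihilation operator of spin $\sigma$ at site $x$, and $n_{x\sigma}=c_{x\sigma}^\dagger c_{x\sigma}$. We consider
\begin{equation}\label{eq:H}
H=-\sum_{x\sim y,\ \sigma}h_{xy\sigma}c_{x\sigma}^\dagger c_{y\sigma}+\sum_{x,\sigma}\omega_{x\sigma}n_{x\sigma}+\sum_x\xi_xn_{x\uparrow}n_{x\downarrow},\qquad h_{xy\sigma}=h_{yx\sigma},
\end{equation}
with all coefficients in $[-1,1]$. The model of \cite{NLY} has $\omega=0$ and spin-independent $h$. We assume that $G$ is connected and $N\ge2$. Different components can be learned simultaneously, and an isolated site of the model of \cite{NLY} needs no control \cite[Section 3.1]{NLY}.

An \emph{experiment} prepares a state, lets it evolve without interruption for a time $t$ under
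\begin{equation}\label{eq:HV}
H_V=H+\sum_xv_x(n_{x\uparrow}+n_{x\downarrow}),
\end{equation}
and measures it. The potential $V=\diag(v_x)$ is chosen by the learner, and its \emph{strength} is $\max_x|v_x|$. As in \cite{NLY}, our initial states are products of one- and two-site Gaussian states, and our measurements are two-site Gaussian unitaries followed by occupation measurements. No ancillas are used.

Let $\KK$ be the set of real symmetric $N\times N$ matrices that are supported on the diagonal and the edges of $G$ and have entries in $[-2,2]$. Matrix norms are operator norms, so $\|K\|\le3d$ for $K\in\KK$. We write $e_x$ for the coordinate vectors, $\dist$ for the graph distance between sites or sets, and $\beta(r)\le d^{r+1}$ for the largest size of a ball of radius $r$. A \emph{path} $\gamma$ is always self-avoiding, and $|\gamma|$ is its number of vertices. An edge $a=\{i,j\}$ of a matching is called a \emph{dimer}, and $P_a$ is the $N\times2$ matrix with columns $e_i,e_j$. At most $2d^r$ sites, or dimers of a given matching, are at distance $r$ from a dimer. Classical cost is counted in arithmetic operations, with $d$ fixed.

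\subsection{Main algorithm and theoretical results}

We first reduce the problem to learning three matrices in $\KK$. For each of them, we maintain an estimate $\hat K$ and use it to design a potential that traps particles on the dimers of a matching. The phases accumulated by these particles reveal the error of $\hat K$ on all the dimers in parallel.

\begin{algorithm}[ht]
\caption{Hubbard learning with static potentials (outline)}
\begin{algorithmic}[1]
\STATE Partition the edges of $G$ into matchings.
\STATE Make one spin species empty or full, so that the other is free (Section~\ref{sec:free}).
\FOR{error levels $\delta=2,1,\frac12,\ldots$ down to order $\eps$}
\STATE For each matching, compute localizing potentials from $\hat K$ (Section~\ref{sec:loc}).
\STATE Run experiments of duration $\Theta(1/\delta)$ on its dimers in parallel (Section~\ref{sec:two}).
\STATE Correct each entry of $\hat K$ by at most $\delta$ (Section~\ref{sec:many}).
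\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Informal]\label{thm:informal}
For $d=\OO(1)$, an adaptive protocol estimates all coefficients of \eqref{eq:H}, each to precision $\eps$ with failure probability less than $\eta$, using
\begin{itemize}
\item $\OO(\eps^{-1}\log\eta^{-1})$ total evolution time;
\item $\OO(\log\eps^{-1}\,(\log\eps^{-1}+\log\eta^{-1}))$ experiments, and $\OO(\log\eps^{-1}\,(\log\log\eps^{-1}+\log\eta^{-1}))$ experiments on lattices of fixed dimension;
\item no unitary insertions, and static potentials of strength $\OO(1)$.
\end{itemize}
None of the implied constants depends on $N$, $\eps$, or $\eta$.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. Proposition~\ref{prop:lower} shows that time $\OO(\eps^{-1})$ is out of reach if the strength tends to zero with $\eps$, if bounded potentials are chosen non-adaptively, or if the hopping amplitudes have unknown complex phases.

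\section{Method description}

We use the following constants, which depend only on $d$ and are not optimized:
\begin{equation}\label{eq:const}
\mu=\frac{10^{-4}}{d},\qquad \kappa=\frac{\mu^2}{16},\qquad \rho=\kappa^2,\qquad M=(100\,d\,e^{2C_0})^4,\qquad \nu=\frac{M^9}{\rho},
\end{equation}
where $C_0=1+\int_1^\infty6y^{-2}(4\log_2y+3)^2\,\mathrm{d}y$. Geometric series will be summed using $d\rho^{1/4}\le10^{-4}$.

\subsection{Reduction to a single species}\label{sec:free}

The Hamiltonian $H_V$ conserves the number of particles of each spin. For $f\in\{0,1\}$, the subspace on which $n_{x\downarrow}=f$ for all $x$ is therefore invariant. On this subspace the spin-down hopping terms vanish and $n_{x\uparrow}n_{x\downarrow}=fn_{x\uparrow}$. Thus we have the familiar fact that the remaining species is free:
\[
H_V=\sum_{x,y}(K+V)_{xy}\,c_{x\uparrow}^\dagger c_{y\uparrow}+\text{const},\qquad K=K^\uparrow+f\diag(\xi),
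\]
where $K^\sigma_{xy}=-h_{xy\sigma}$ on edges and $K^\sigma_{xx}=\omega_{x\sigma}$. The same holds with the spins exchanged. It suffices to learn the three matrices
\begin{equation}\label{eq:three}
K^\uparrow,\qquad K^\downarrow,\qquad K^\uparrow+\diag(\xi),
\end{equation}
all of which lie in $\KK$. From now on we drop the spin index, and $\vac$ denotes the state with no particle of the mobile species. In the Heisenberg picture,
\begin{equation}\label{eq:heis}
c_x(t)=\sum_y\big(e^{-\ii t(K+V)}\big)_{xy}c_y.
\end{equation}

\subsection{Localizing potentials}\label{sec:loc}

A strong random potential would localize the particles, but this is not enough. The derivative of an eigenvalue with respect to $K_{ij}$ is $2\psi(i)\psi(j)$, so we need an eigenvector $\psi$ with substantial weight on \emph{both} ends of the edge. If $K_{ij}$ is of order $\eps$, this can require tuning the two ends into resonance to within $\OO(\eps)$. Moreover, tuning one dimer detunes the others. We shall solve all the tuning conditions together.

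Fix a matching $\MM$. For each $a\in\MM$, draw $E_a$ independently and uniformly from $[\nu,2\nu]$, and put
\[
\Sigma=\{0\}\cup\{\pm2^m:m\in\mathbb{Z},\ m\le6\},\qquad \Lambda_a=E_a+\Sigma.
\]
The two eigenvalues belonging to $a$ will be placed in $\Lambda_a$. The set $\Sigma$ offers a level splitting at every small scale, and yet it is thin enough that resonances can be excluded for all choices of splittings at once. For $b\ne a$ and a path $\gamma$, define
\begin{gather*}
g_{ab}=\min\Big\{1,\ \nu^{-1}\min_{\lambda\in\Lambda_a,\,\lambda'\in\Lambda_b}|\lambda-\lambda'|\Big\},\\
p_b(\gamma)=\sum_{x\in\gamma}\rho^{2\dist(x,b)},\qquad Q_a(\gamma)=\prod_{b\in\MM\setminus\{a\}}\Big(1+\frac{p_b(\gamma)}{g_{ab}^2}\Big).
\end{gather*}
Let $L=\lceil\log_2N\rceil$. We call $a$ \emph{active} if the following two conditions hold.
\begin{itemize}
\item[(A1)] Every path with $|\gamma|\le L$ has $Q_a(\gamma)\le M^L$, and has $Q_a(\gamma)\le M^{|\gamma|}$ if it starts in $a$.
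\item[(A2)] $\sum_{b\in\MM\setminus\{a\}}\big(\rho^{\dist(a,b)-1}+N^{-4}\big)g_{ab}^{-2}\le M$.
\end{itemize}
The function $Q_a$ is submultiplicative when a path is cut into disjoint pieces. Cutting into $\lceil|\gamma|/L\rceil$ pieces shows that an active dimer satisfies
\begin{equation}\label{eq:Q}
Q_a(\gamma)\le M^{2|\gamma|}\quad\text{for every path starting in }a.
\end{equation}

\begin{lemma}\label{lem:active}
Each $a\in\MM$ is active with probability at least $0.95$.
\end{lemma}
\begin{proof}
Condition on $E_a$, which makes the $g_{ab}$ independent. For $0<r<1$, the set $\Sigma/\nu$ lies within distance $r$ of a set of at most $2\log_2(1/r)+3$ points. Hence $\Prob(g_{ab}\le r)\le6r(2\log_2(1/r)+3)^2$, and so $\expect g_{ab}^{-1/2}\le C_0$. Since the fourth root is subadditive,
\[
\expect\,Q_a(\gamma)^{1/4}\le\prod_b\big(1+C_0p_b(\gamma)^{1/4}\big)\le\exp\Big(C_0\sum_{x\in\gamma}\sum_b\rho^{\dist(x,b)/2}\Big)\le e^{2C_0|\gamma|}.
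\]
Markov's inequality gives $\Prob(Q_a(\gamma)>M^m)\le(100d)^{-m}$ for $m\ge|\gamma|$. At most $d^n$ paths with $n$ vertices start in $a$, and at most $Nd^L\le(2d)^L$ paths have $|\gamma|\le L$. So (A1) fails with probability at most $1/99+1/50$. Similarly, the fourth root of the sum in (A2) has expectation at most $C_0(4d+1)$. Thus (A2) fails with probability at most $5dC_0M^{-1/4}\le1/100$.
\end{proof}

For an angle $\alpha$, let
\[
X(\alpha)=\begin{pmatrix}\cos\alpha&\sin\alpha\\ \sin\alpha&-\cos\alpha\end{pmatrix},\qquad
\chi^+(\alpha)=\begin{pmatrix}\cos\frac\alpha2\\ \sin\frac\alpha2\end{pmatrix},\qquad
\chi^-(\alpha)=\begin{pmatrix}-\sin\frac\alpha2\\ \cos\frac\alpha2\end{pmatrix},
\]
so that $X(\alpha)\chi^\pm(\alpha)=\pm\chi^\pm(\alpha)$. We say that $\alpha\in(-\pi/2,\pi/2)$ has \emph{type 1} if $|\sin\alpha|\le3/64$, and \emph{type 2} if $1/8\le|\sin\alpha|\le3/4$. Type 2 describes a resonant dimer.

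\begin{theorem}\label{thm:loc}
Fix the energies $E_a$, and let $\Act$ be the set of active dimers. For every $K\in\KK$, every tolerance $\tau\in(0,1)$, and either type, there are a potential $V$ of strength at most $3\nu$ and a real symmetric matrix $A$ with $\|A-K-V\|\le\tau$ such that the following holds. For each $a\in\Act$ there are a number $s_a\ge0$, an angle $\alpha_a$ of the chosen type, and real orthonormal vectors $\psi_a^\pm$ with
\[
A\psi_a^\pm=(E_a\pm s_a)\psi_a^\pm,\qquad |\psi_a^\pm(x)|\le\rho^{\dist(x,a)},\qquad \|\psi_a^\pm-P_a\chi^\pm(\alpha_a)\|\le2\kappa.
\]
The data $\Act,V,s_a,\alpha_a$ can be computed in $\poly(N,\log\tau^{-1})$ operations.
\end{theorem}

We first solve a relaxed problem, in which the control on each active dimer is an arbitrary real symmetric $2\times2$ matrix $W_a$. The off-diagonal entries of these matrices are removed at the end. We identify $W=(W_a)_{a\in\Act}$ with $\sum_aP_aW_aP_a^T$, so that $\|W\|=\max_a\|W_a\|$. Let $\BB$ be the set of such families $B$ in which every $B_a$ has its spectrum in $\Sigma$.

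Call $W$ a \emph{localized solution} for $(K,B)\in\KK\times\BB$ if, with $A=K+W$, there are real $N\times2$ isometries $\Psi_a$, $a\in\Act$, such that
\begin{equation}\label{eq:sol}
A\Psi_a=\Psi_a(E_a+B_a),\qquad S_a:=P_a^T\Psi_a=S_a^T\succeq0,\qquad \|e_x^T\Psi_a\|\le\rho^{\dist(x,a)}\ \text{ for all }x.
\end{equation}

We record some consequences of this definition. The tail $T_a=\Psi_a-P_aS_a$ has $\|T_a\|^2\le\sum_{r\ge1}2d^r\rho^{2r}\le\kappa^2$, and $S_a^2=I-T_a^TT_a$. Writing $\Pi_a=\Psi_a\Psi_a^T$, we obtain
\begin{equation}\label{eq:psi}
\|S_a-I\|\le\kappa^2,\qquad\|\Psi_a-P_a\|\le2\kappa,\qquad \Psi_a=\Pi_aP_aS_a^{-1}=\Pi_aP_a(P_a^T\Pi_aP_a)^{-1/2}.
\end{equation}
Multiplying the eigenvalue equation by $P_a^T$ gives
\[
R_a:=W_a-E_a-B_a=-P_a^TKP_a+(S_aB_aS_a^{-1}-B_a)-P_a^TKT_aS_a^{-1}.
\]
The last two terms have total norm at most $256\kappa^2+6d\kappa<1$. Hence
\begin{equation}\label{eq:W}
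|(R_a)_{12}|\le3,\qquad\|W_a-E_a\|\le70.
\end{equation}
In particular, the off-diagonal entries of $A$ are supported on edges and have modulus at most $72$.

The sets $\Lambda_a$, $a\in\Act$, are disjoint by (A2), so the ranges of the $\Psi_a$ are mutually orthogonal. By \eqref{eq:W} and Weyl's inequality, the remaining $N-2|\Act|$ eigenvalues of $A$ have modulus at most $3d+70$. We call them \emph{bulk} eigenvalues. Thus $\Pi_a$ is the spectral projection of $A$ on $\Lambda_a$. Let $(\phi_k,\lambda_k)$ be a real orthonormal eigenbasis of $A$. For fixed $a$, set $g_k=g_{ab}$ if $\lambda_k\in\Lambda_b$ with $b\in\Act\setminus\{a\}$, and $g_k=1/2$ if $\lambda_k$ is in the bulk. Then
\begin{equation}\label{eq:gap}
|\lambda-\lambda_k|\ge\nu g_k\qquad\text{whenever }\lambda\in\Lambda_a,\ \lambda_k\notin\Lambda_a.
\end{equation}

The next lemma says that the decay assumed in \eqref{eq:sol} improves itself.

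\begin{lemma}\label{lem:decay}
Every localized solution satisfies $\|e_y^T\Psi_a\|\le\frac12\rho^{\dist(y,a)}$ for all $a\in\Act$ and $y\notin a$.
\end{lemma}
\begin{proof}
Let $\Gamma(z)=(z-A)^{-1}$ and $x\in a$. For a path $\gamma$, let $A_\gamma$ be the product of the entries of $A$ along its edges, and let $A_{\setminus\gamma}$ be $A$ with the rows and columns in $\gamma$ deleted. The path form of Cramer's rule (see \cite[Chapter 4]{Godsil}) and Jacobi's identity for complementary minors give
\begin{equation}\label{eq:path}
\Gamma(z)_{xy}=\sum_{\gamma:x\to y}A_\gamma\frac{\det(z-A_{\setminus\gamma})}{\det(z-A)}=\sum_{\gamma:x\to y}A_\gamma\det\Gamma(z)_{\gamma\gamma},
\end{equation}
where $\Gamma_{\gamma\gamma}$ is the principal submatrix on $\gamma$. Fix $\gamma$ and let $n=|\gamma|\ge2$. Let $\Phi$ be the matrix with columns $\phi_k$, and put $m_k=\sum_{x'\in\gamma}\phi_k(x')^2\le1$. The Cauchy--Binet formula and Hadamard's inequality yield
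\[
\det\Gamma(z)_{\gamma\gamma}=\sum_{|I|=n}(\det\Phi_{\gamma I})^2\prod_{k\in I}\frac1{z-\lambda_k},\qquad(\det\Phi_{\gamma I})^2\le\prod_{k\in I}m_k.
\]

We sum the residues at the two eigenvalues $\lambda_+,\lambda_-\in\Lambda_a$, which may coincide. Let $I'$ be $I$ without their indices, and let $f(z)=\prod_{k\in I'}(z-\lambda_k)^{-1}$. If $I$ contains neither index, there is no residue. If it contains one, the product over $I$ has residue $f(\lambda_\pm)$, whose modulus is at most $\nu^{1-n}\prod_{I'}g_k^{-1}$ by \eqref{eq:gap}. If it contains both, the residues sum to the divided difference $f[\lambda_+,\lambda_-]$, read as a derivative when $\lambda_+=\lambda_-$. The divided difference of $(z-\lambda_k)^{-1}$ is $-(\lambda_+-\lambda_k)^{-1}(\lambda_--\lambda_k)^{-1}$. The Leibniz rule therefore gives
\[
|f[\lambda_+,\lambda_-]|\le(n-2)\,\nu^{1-n}\prod_{k\in I'}g_k^{-2}.
\]
Each $I'$ of size $n-1$ arises twice, and each $I'$ of size $n-2$ arises once. So the total residue of $\det\Gamma_{\gamma\gamma}$ on $\Lambda_a$ has modulus at most
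\[
n\,\nu^{1-n}\prod_{k:\,\lambda_k\notin\Lambda_a}\Big(1+\frac{m_k}{g_k^2}\Big)\le n\,\nu^{1-n}e^{4n}Q_a(\gamma)^2\le\nu^{1-n}(e^5M^4)^n.
\]
Here the bulk contributes at most $e^{4n}$ because $\sum_km_k=n$, each other active dimer $b$ contributes two factors with $m_k\le p_b(\gamma)$, and the last step uses \eqref{eq:Q}.

The total residue of $\Gamma_{xy}$ on $\Lambda_a$ is $(\Pi_a)_{xy}$. At most $d^l$ paths with $l=n-1$ edges start at $x$, and $n\le2l$. With $r=\dist(y,a)\ge1$, equations \eqref{eq:path} and \eqref{eq:const} give
\[
|(\Pi_a)_{xy}|\le\sum_{l\ge r}\Big(\frac{72\,d\,e^{10}M^8}{\nu}\Big)^l\le2(\rho/8)^r.
\]
By \eqref{eq:psi}, $\|e_y^T\Psi_a\|\le4(\rho/8)^r\le\rho^r/2$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $W$ and $W'$ be localized solutions for $(K,B)$ and $(K,B')$, and let $D=W'-W$. Then $\|B'-B-D\|\le5\kappa\|D\|$.
\end{lemma}
\begin{proof}
Primes mark the objects belonging to $W'$. For dimers $a,b,c$, the sum $\dist(a,c)+\dist(c,b)$ is at least both $\dist(a,b)-1$ and $\dist(a,c)$, and hence at least their average. For active $b\ne a$, it follows that
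\[
\|\Psi_b^TD\Psi_a'\|\le2\|D\|\sum_{c\in\Act}\rho^{\dist(a,c)+\dist(c,b)}\le4\|D\|\rho^{(\dist(a,b)-1)/2}.
\]
Let $\psi'$ be a unit eigenvector of $A'$ with eigenvalue $\lambda'\in\Lambda_a$. We have $(\lambda'-\lambda_k)\langle\phi_k,\psi'\rangle=\langle\phi_k,D\psi'\rangle$. By \eqref{eq:gap} and (A2),
\[
\|(I-\Pi_a)\psi'\|^2\le(4+16M)\|D\|^2/\nu^2\le18M\|D\|^2/\nu^2.
\]
Both projections have rank two, so $\|\Pi_a-\Pi_a'\|=\|(I-\Pi_a)\Pi_a'\|\le6\sqrt M\|D\|/\nu$. The inverse square root is $\sqrt2$-Lipschitz on symmetric matrices $\succeq\frac12I$. Thus \eqref{eq:psi} gives
\[
\|\Psi_a-\Psi_a'\|\le3\|\Pi_a-\Pi_a'\|\le\kappa\|D\|/128.
\]
With $Y=\Psi_a^T\Psi_a'$, the eigenvalue equations imply $\Psi_a^TD\Psi_a'=YB_a'-B_aY$. The left side is within $4\kappa\|D\|$ of $D_a$ by \eqref{eq:psi}. The right side is within $128\|Y-I\|\le\kappa\|D\|$ of $B_a'-B_a$.
\end{proof}

\begin{lemma}\label{lem:exist}
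Fix $K\in\KK$. Every $B\in\BB$ has a unique localized solution $W_a(B)=E_a+B_a+R_a(B)$, and
\begin{equation}\label{eq:R}
\|R(B)-R(B')\|\le6\kappa\|B-B'\|\qquad(B,B'\in\BB).
\end{equation}
The solution can be computed to accuracy $\tau$ in $\poly(N,\log\tau^{-1})$ operations.
\end{lemma}
\begin{proof}
Uniqueness and \eqref{eq:R} follow from Lemma~\ref{lem:lip}, since $5\kappa/(1-5\kappa)\le6\kappa$. For existence, let $\Theta$ be the set of $\theta\in[0,1]$ for which $(\theta K,B)$ has a localized solution. We have $0\in\Theta$, with $W_a=E_a+B_a$ and $\Psi_a=P_a$. The set $\Theta$ is closed, because \eqref{eq:sol} consists of closed conditions and \eqref{eq:W} gives compactness.

To see that $\Theta$ is open, take a solution $W$ at $\theta$. For $(\theta',W')$ near $(\theta,W)$, each isolated spectral projection $\Pi_a$ continues smoothly to a spectral projection $\Pi_a'$ of $A'=\theta'K+W'$. Define $\Psi_a'$ by the last formula of \eqref{eq:psi}, and let
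\[
F_a(\theta',W')=\Psi_a'^T(A'-E_a)\Psi_a'.
\]
By Lemma~\ref{lem:decay} and continuity, all conditions in \eqref{eq:sol} hold in a neighborhood, with $F$ in place of $B$. The eigenvalues of $F_a$ need not lie in $\Sigma$, but they tend to those of $B_a$. The proof of Lemma~\ref{lem:lip} uses the spectrum of $B'$ only through \eqref{eq:gap} and $\|B'\|\le64$, and these hold up to factors $1+o(1)$. Therefore
\[
\|F(\theta,W+D)-B-D\|\le(5\kappa+o(1))\|D\|\qquad(D\to0),
\]
that is, $\|\partial_WF-\mathrm{Id}\|\le5\kappa$ at $(\theta,W)$. The implicit function theorem solves $F(\theta',W')=B$ for all $\theta'$ near $\theta$, and the result is a localized solution. Hence $\Theta=[0,1]$, and the solutions form a smooth curve $W_\theta$.

For the computation, (A2) shows that each pair of eigenvalues is at distance at least $N^{-2}$ from the rest of the spectrum along this curve. By the Riesz formula for spectral projections, $F$ is defined in a $1/\poly(N)$ neighborhood of the curve, with first and second derivatives bounded by $\poly(N)$. So the curve is $\poly(N)$-Lipschitz. In a smaller such neighborhood, the map $W\mapsto W-F(\theta,W)+B$ at least halves the distance to $W_\theta$. We can thus follow the curve from $0$ to $1$ in $\poly(N)$ steps and finish with $\OO(\log\tau^{-1})$ iterations. Each iteration diagonalizes one $N\times N$ symmetric matrix.
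\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
We must choose $B\in\BB$ so that $W(B)$ is nearly diagonal, which means $(B_a)_{12}\approx-R_a(B)_{12}$. For $s\in\Sigma$ and $|q|\le s$, put
\[
B(q,s)=\begin{pmatrix}\sqrt{s^2-q^2}&q\\ q&-\sqrt{s^2-q^2}\end{pmatrix}.
\]
This matrix has eigenvalues $\pm s$, and it is $2$-Lipschitz in $q$ on $|q|\le3s/4$.

Start from $B^{(0)}=0$. At step $k\ge1$, compute $q_a^{(k)}\in[-3,3]$ within $2^{-k-2}$ of $-R_a(B^{(k-1)})_{12}$, which is possible by \eqref{eq:W}. Set $B_a^{(k)}=B(q_a^{(k)},s_a^{(k)})$, where $s_a^{(k)}$ is chosen as follows.
\begin{itemize}
\item For type 1, always take $s_a^{(k)}=64$.
\item For type 2, a dimer that is already \emph{locked} keeps its previous value of $s_a$. Otherwise, take the power of two in $[2|q_a^{(k)}|,4|q_a^{(k)}|)$, or zero if $q_a^{(k)}=0$, and then lock the dimer if $|q_a^{(k)}|\ge4\cdot2^{-k}$.
\end{itemize}
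We claim that for every $k\ge1$, the family $B^{(k)}$ is well defined and
\begin{equation}\label{eq:step}
\|B^{(k)}-B^{(k-1)}\|\le128\cdot2^{-k},\qquad |q_a^{(k+1)}-q_a^{(k)}|\le2^{-k}.
\end{equation}
The first bound implies the second by \eqref{eq:R}, since $768\kappa+3/8\le1$. It is clear for $k=1$. Suppose that $k\ge2$ and that \eqref{eq:step} holds at all earlier steps. There are three cases.

For type 1, the Lipschitz bound gives $\|B_a^{(k)}-B_a^{(k-1)}\|\le4\cdot2^{-k}$. For type 2 with $a$ locked at a step $m<k$, all $m\le l\le k$ satisfy
\[
|q_a^{(l)}-q_a^{(m)}|\le2\cdot2^{-m}\le|q_a^{(m)}|/2,\qquad\text{and so}\qquad 1/8\le|q_a^{(l)}|/s_a^{(m)}\le3/4.
\]
Thus $B_a^{(k)}$ is well defined and the same Lipschitz bound applies. For type 2 with $a$ not locked before step $k$, we have $|q_a^{(k-1)}|<8\cdot2^{-k}$ and $|q_a^{(k)}|\le10\cdot2^{-k}$. Then $\|B_a^{(k-1)}\|+\|B_a^{(k)}\|\le72\cdot2^{-k}$. This proves the claim.

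The three cases also show that $B_a^{(k)}=s_a^{(k)}X(\alpha_a)$ with $\alpha_a$ of the chosen type, where we take $\alpha_a=\pi/6$ if $s_a^{(k)}=0$. By \eqref{eq:R} and \eqref{eq:step}, the off-diagonal entry of $W_a(B^{(k)})$ satisfies
\[
|q_a^{(k)}+R_a(B^{(k)})_{12}|\le2^{-k-2}+768\kappa\,2^{-k}\le2^{-k}.
\]
Stop when $2^{-k}\le\tau/2$. Let $A=K+W(B^{(k)})$, and let $V$ be the diagonal part of $W(B^{(k)})$, computed to accuracy $\tau/2$. Put $s_a=s_a^{(k)}$ and $\psi_a^\pm=\Psi_a\chi^\pm(\alpha_a)$. The required properties follow from \eqref{eq:sol}--\eqref{eq:W}. Finally, $\Act$ is found by checking (A2) and at most $Nd^L=\poly(N)$ paths for each dimer.
\end{proof}

\subsection{Two-site experiments}\label{sec:two}

Let $K\in\KK$ be the unknown matrix, $\hat K\in\KK$ an estimate, and $\Delta=K-\hat K$. For a matching $\MM$ and a scale $\delta\in(0,2]$, we define a \emph{trial} as follows. Put
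\begin{equation}\label{eq:t}
t=\frac{\mu}{5d\delta}.
\end{equation}
Draw fresh energies $E_a$, and apply Theorem~\ref{thm:loc} to $\hat K$ with tolerance $\kappa/t$, once for each type. For a given type and an active dimer $a$, let $w^\pm=P_a\chi^\pm(\alpha_a)$ and $c_\pm=\sum_xw^\pm(x)c_x$. We use two kinds of initial state on $a$, each with its own operator:
\[
\begin{array}{lll}
\text{even:}&2^{-1/2}(1+\zeta_ac_+^\dagger c_-^\dagger)\vac,&O=c_-c_+,\\[3pt]
\text{odd:}&2^{-1/2}(c_+^\dagger+\zeta_ac_-^\dagger)\vac,&O=c_+^\dagger c_-.
\end{array}
\]
The signs $\zeta_a=\pm1$ are uniform and independent across dimers and experiments. An experiment prepares these states on all active dimers, leaves the other mobile modes empty, and evolves under $H_V$ for time $t$. It then measures $O+O^\dagger$ or $-\ii(O-O^\dagger)$ on every active dimer. These observables are quadratic, have spectrum in $\{0,\pm1\}$, and commute for different dimers.

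The outcomes on $a$, multiplied by $\zeta_a$, have as their means the real and imaginary parts of $Z=2\,\expect[\zeta_a\langle O(t)\rangle]$. Let $u_{\sigma\sigma'}=\langle w^\sigma,e^{-\ii t(K+V)}w^{\sigma'}\rangle$ for $\sigma,\sigma'\in\{+,-\}$. By \eqref{eq:heis}, $c_\sigma(t)$ equals $\sum_{\sigma'}u_{\sigma\sigma'}c_{\sigma'}$ plus a combination of modes outside $a$. In $O(t)$, terms with exactly one factor outside $a$ have zero expectation, since the state on $a$ has definite parity. Terms with both factors outside $a$ have expectations independent of $\zeta_a$. The remaining terms give the exact formulas
\begin{equation}\label{eq:Z}
Z_{\rm even}=u_{++}u_{--}-u_{+-}u_{-+},\qquad Z_{\rm odd}=\overline{u_{++}}\,u_{--}+\overline{u_{+-}}\,u_{-+}.
\end{equation}
A trial runs $\lceil4000\mu^{-4}\rceil$ experiments for each of the eight choices of type, state, and observable.

The next lemma allows the error $\Delta$ to grow exponentially away from the dimer. This is what will keep the cost independent of $N$.

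\begin{lemma}\label{lem:trial}
Let $a=\{i,j\}\in\MM$, and suppose that
\begin{equation}\label{eq:grow}
|\Delta_{xy}|\le3\delta\,2^{\dist(x,a)}\qquad\text{for all }x,y.
\end{equation}
With probability at least $0.9$, one trial gives estimates of $\Delta_{ii},\Delta_{jj},\Delta_{ij}$ that all have error at most $\delta/2$. This remains true if each of the eight means has a bias of at most $\mu^2/2$.
\end{lemma}
\begin{proof}
On inactive dimers the trial returns zero. Suppose that $a$ is active, and fix a type. Write $\psi^\pm=\psi_a^\pm$ and $\lambda_\pm=E_a\pm s_a$. By \eqref{eq:grow}, $\|\Delta e_x\|\le3d\delta\,2^{\dist(x,a)}$. Hence $\|\Delta\psi^\sigma\|$ and $\|\Delta w^\sigma\|$ are both at most
\[
3d\delta\Big(\sqrt2+\sum_{r\ge1}2(2d\rho)^r\Big)\le5d\delta=\mu/t.
\]
Put $f_\sigma=t\langle w^\sigma,\Delta w^\sigma\rangle$. Then $|f_\sigma|\le\mu$ and $|f_\sigma-t\langle\psi^\sigma,\Delta\psi^\sigma\rangle|\le4\kappa\mu$.

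Since $(A+\Delta-\lambda_\sigma)\psi^\sigma=\Delta\psi^\sigma$, the spectral theorem shows that $U_\sigma=e^{-\ii t(A+\Delta-\lambda_\sigma)}$ satisfies
\[
\|U_\sigma\psi^\sigma-\psi^\sigma\|\le\mu,\qquad\big|\langle\psi^\sigma,U_\sigma\psi^\sigma\rangle-1+\ii t\langle\psi^\sigma,\Delta\psi^\sigma\rangle\big|\le\mu^2/2.
\]
We also have $\|K+V-(A+\Delta)\|\le\kappa/t$ and $\|w^\sigma-\psi^\sigma\|\le2\kappa$. So $u_{\sigma\sigma'}$ is within $5\kappa$ of $\langle\psi^\sigma,e^{-\ii t(A+\Delta)}\psi^{\sigma'}\rangle$, and
\begin{equation}\label{eq:u}
\big|e^{\ii t\lambda_\sigma}u_{\sigma\sigma}-1+\ii f_\sigma\big|\le5\kappa+4\kappa\mu+\tfrac12\mu^2\le\mu^2,\qquad|u_{+-}|,|u_{-+}|\le\mu+5\kappa\le2\mu.
\end{equation}
Substituting into \eqref{eq:Z} gives
\begin{equation}\label{eq:signal}
\big|e^{2\ii tE_a}Z_{\rm even}-1+\ii(f_++f_-)\big|\le8\mu^2,\qquad\big|e^{-2\ii ts_a}Z_{\rm odd}-1-\ii(f_+-f_-)\big|\le8\mu^2.
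\end{equation}

By Chebyshev's inequality, each empirical mean is within $\mu^2/2$ of its expectation, except with probability $10^{-3}$. Together with Lemma~\ref{lem:active}, this shows that with probability at least $0.9$, the dimer is active and all four values of $Z$ are known to within $2\mu^2$, bias included. The imaginary parts in \eqref{eq:signal} then determine
\[
\frac{f_++f_-}{t}=\Delta_{ii}+\Delta_{jj},\qquad\frac{f_+-f_-}{t}=(\Delta_{ii}-\Delta_{jj})\cos\alpha_a+2\Delta_{ij}\sin\alpha_a
\]
to within $10\mu^2/t=\delta/200$, for both types.

The angles of the two types differ by at least $5/64$ and at most $\pi/2$. The two equations for $\Delta_{ii}-\Delta_{jj}$ and $2\Delta_{ij}$ therefore have a determinant of modulus at least $\sin(5/64)>1/16$. Solving them gives both quantities to within $32\delta/200$. Combined with the trace, this gives each of the three entries to within $17\delta/200<\delta/2$.
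\end{proof}

\subsection{Multiple-site case}\label{sec:many}

We now iterate Lemma~\ref{lem:trial}. With a number of repetitions independent of $N$, some estimates in a large graph may fail in every round, and they enter the design of all later potentials. We limit their effect by truncating each correction. An entry that was once accurate then stays nearly as accurate, so the errors around a given site obey \eqref{eq:grow} with high probability.

\begin{algorithm}[ht]
\caption{Hubbard learning with static potentials}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the graph $G$, and $\eps,\eta\in(0,1/2)$.
\STATE Greedily partition the edges into at most $2d-1$ matchings. To each diagonal or edge entry $(x,y)$, assign an edge containing $x$ and $y$. Set $J=\lfloor\log_2\eps^{-1}\rfloor+3$.
\FOR{each matrix $K$ in \eqref{eq:three}}
\STATE Set $\hat K^{(0)}=0$.
\FOR{$\ell=0,\ldots,J-1$}
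\STATE Set $\delta_\ell=2^{1-\ell}$ and $n_\ell=\big\lceil4\ln\big(4d\,\beta(2(J-\ell))\,(J-\ell)^2/\eta\big)\big\rceil$.
\STATE For each matching, run $n_\ell$ independent trials with estimate $\hat K^{(\ell)}$ and scale $\delta_\ell$.
\STATE For each entry, take the median of the $n_\ell$ estimates from its assigned edge, and truncate it to $[-\delta_\ell,\delta_\ell]$.
\STATE Add these corrections to $\hat K^{(\ell)}$, and truncate the entries to $[-2,2]$ to get $\hat K^{(\ell+1)}\in\KK$.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\hat h,\hat\omega,\hat\xi$, read off from the three matrices $\hat K^{(J)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $H$ have the form \eqref{eq:H}. For every coefficient $\lambda$ of $H$, the output of Algorithm~\ref{alg:main} satisfies $\Prob(|\hat\lambda-\lambda|<\eps)>1-\eta$. The algorithm uses
\begin{itemize}
\item total evolution time $\OO\big(d^3\eps^{-1}\log(d/\eta)\big)$;
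\item $\OO\big(d^5J\log(dJ\beta(2J)/\eta)\big)$ experiments, where $J=\OO(\log\eps^{-1})$;
\item no unitary insertions, and static potentials of strength at most $3\nu=\poly(d)$.
\end{itemize}
The implied constants are absolute. For fixed $d$, the classical cost is $\poly(N,\log\eps^{-1},\log\eta^{-1})$.
\end{theorem}
\begin{proof}
Fix one of the three matrices. Call an entry \emph{good at round $\ell$} if $|K_{xy}-\hat K^{(\ell)}_{xy}|\le\delta_\ell$. Every entry is good at round $0$. An entry that is good at round $m$ has error at most $\delta_m+\sum_{\ell\ge m}\delta_\ell\le3\delta_m$ in all later rounds, whatever the measurement outcomes.

Fix a site $o$ and put $r_\ell=2(J-\ell)+1$. Let $\mathcal{E}_\ell$ be the event that, for every $m\le\ell$, all entries with both indices within distance $r_m$ of $o$ are good at round $m$. The event $\mathcal{E}_0$ is certain. Condition on any history in $\mathcal{E}_\ell$, and let $a$ be an edge with an endpoint within distance $r_{\ell+1}$ of $o$.

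We check \eqref{eq:grow} for $a$ with $\delta=\delta_\ell$. Consider an entry $(x,y)$ with $\dist(x,a)=m$. If $m\le\ell$, both indices are within distance $r_{\ell+1}+m+2\le r_{\ell-m}$ of $o$. The entry was thus good at round $\ell-m$, and its present error is at most $3\delta_{\ell-m}=3\delta_\ell2^m$. If $m>\ell$, its error is at most $3\delta_0\le3\delta_\ell2^m$.

By Lemma~\ref{lem:trial} and Hoeffding's inequality, the three medians on $a$ have error at most $\delta_{\ell+1}$, except with probability $e^{-n_\ell/4}$. There are at most $d\beta(2(J-\ell))$ such edges $a$. For an entry that is good at round $\ell$, neither truncation increases the error. Therefore
\[
\Prob(\mathcal{E}_{\ell+1}^c\mid\mathcal{E}_\ell)\le d\,\beta(2(J-\ell))\,e^{-n_\ell/4}\le\frac{\eta}{4(J-\ell)^2}.
\]
Summing over $\ell$ gives $\Prob(\mathcal{E}_J^c)<\eta/2$. On $\mathcal{E}_J$, every entry in row $o$ has error at most $\delta_J<\eps/2$. Each coefficient of $H$ is, up to sign, one entry of a matrix in \eqref{eq:three} or the difference of two such entries. This proves the accuracy claim.

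Round $\ell$ uses $\OO(d\mu^{-4}n_\ell)=\OO(d^5n_\ell)$ experiments, which gives the stated count. By \eqref{eq:t}, each lasts $\OO(2^\ell/d^2)$. Since $\beta(r)\le d^{r+1}$, the total evolution time is
\[
\OO\Big(d^3\sum_{\ell=0}^{J-1}2^\ell\big((J-\ell)\log d+\log\eta^{-1}\big)\Big)=\OO\big(d^3\eps^{-1}\log(d/\eta)\big).
\]
The bounds on the strength and the classical cost follow from Theorem~\ref{thm:loc}.
\end{proof}

On a lattice of fixed dimension, $\beta$ grows polynomially, which gives the smaller number of experiments in Theorem~\ref{thm:informal}. By a union bound, all coefficients are accurate simultaneously after time $\OO(d^3\eps^{-1}\log(dN/\eta))$.

\begin{remark}\label{rem:spam}
The bias allowed in Lemma~\ref{lem:trial} covers readout errors of a small constant rate per dimer, independent between experiments. It also covers a small constant trace-distance error in the whole initial state. It does not cover a constant density of defects in the empty or full species, because such defects invalidate \eqref{eq:heis}.
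\end{remark}

\begin{remark}
If a platform offers only the phase gates of \cite{NLY}, the potential can be simulated by $r$ steps of the symmetric Trotter formula. The one-particle propagator then changes by $\OO(t^3/r^2)$, uniformly in $N$, and \eqref{eq:u} has room for a further error $\kappa$. For fixed $d$, this uses $\OO(N\eps^{-3/2}\log\eta^{-1})$ insertions, so the count in \cite{NLY} improves in its own gate model as well.
\end{remark}

\subsection{Lower bounds}

We now allow arbitrary initial states, ancillas, and measurements, with classical information kept between experiments. Part (a) below adapts the single-qubit bound of \cite[Theorem 2]{BZMT}, and part (c) is an instance of the unitary-equivalence obstruction of \cite[Theorem 2]{DOS}.

\begin{proposition}\label{prop:lower}
Suppose that $N\ge3$ and $\eps\le1/4$. Consider a protocol that uses static potentials of strength at most $\bar v$, has total evolution time at most $T$ on every run, and estimates each hopping amplitude with error less than $\eps$ with probability greater than $2/3$. The following hold even if $\omega=\xi=0$ and the hopping is spin-independent.
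\begin{itemize}
\item[(a)] $T=\Omega(\eps^{-1})$ and $T=\Omega\big(1/(\eps^2+\bar v\eps)\big)$.
\item[(b)] If the potentials and durations are fixed in advance, possibly at random, then $T=\Omega\big(\eps^{-2}/(1+\bar v)\big)$.
\item[(c)] If the protocol must handle complex hopping amplitudes, then $T=\Omega(\eps^{-2})$ for every $\bar v$.
\end{itemize}
\end{proposition}
\begin{proof}
Choose a path $1\sim2\sim3$ in $G$ and set all other couplings to zero. We compare two Hamiltonians in which some amplitude differs by at least $2\eps$. Let $u,u'$ be their $3\times3$ one-particle propagators in an experiment. There are six relevant modes, so the many-body propagators differ by at most $6\|u-u'\|$. The two outcome distributions thus have Bhattacharyya coefficient at least $1-18\|u-u'\|^2$.

If $\sum\|u-u'\|^2\le c$ along every run, backward induction over the experiments shows that the two distributions of the full record have coefficient at least $1-18c$. For a random schedule fixed in advance, it suffices to have this bound on average. A successful protocol needs total variation distance greater than $1/3$, so $c$ must exceed a positive absolute constant.

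For (a), take $(K_{12},K_{23})=(1,0)$ and $(K'_{12},K'_{23})=(\cos\varphi,\sin\varphi)$, with $\sin\varphi=2\eps$ and $0<\varphi\le4\eps$. Then $K'=UKU^\dagger$, where $U$ rotates $e_1,e_3$ through the angle $\varphi$. We have $\|K-K'\|\le\varphi$ and $u'=Ue^{-\ii t(K+U^\dagger VU)}U^\dagger$, so
\[
\|u-u'\|\le\varphi\min\{t,\ 2+2\bar vt\}.
\]
The sum of squares is at most both $\varphi^2T^2$ and $8\varphi^2(T+\bar v^2T^2)$, which proves (a). For (c), take $(K'_{12},K'_{23})=(e^{\ii\varphi},0)$ instead. Now $U$ is diagonal and commutes with $V$. The term containing $\bar v$ disappears, and the sum is $\OO(\eps^2T)$.

For (b), let $K_{12}=K'_{12}=y$ be uniform in $[1/2,1]$, and take $K_{23}=0$ and $K'_{23}=2\eps$. Fix $V$ and $t$, and put $A=K+V$. Let $A_0$ be its block on sites $1,2$, and let $g$ be the distance from $v_3$ to the spectrum of $A_0$. Both eigenvalues of $A_0$ are monotone in $y$, with derivatives of modulus at least $1/(2+2\bar v)$. Hence $\Prob_y(g<r)\le16(1+\bar v)r$.

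Put $f=2\eps(v_3-A_0)^{-1}e_2$ and $S=fe_3^T-e_3f^T$. Then $[S,A]=K'-K$ and $\|S\|\le2\eps/g$, so $\|e^SAe^{-S}-K'-V\|\le2\eps\|S\|$. It follows that
\[
\|u-u'\|\le\min\{p,\ q/g\},\qquad p=2\min\{1,\eps t\},\qquad q=4\eps(1+\eps t).
\]
Since $pq\le16\eps^2t$, we obtain
\[
\expect_y\|u-u'\|^2\le\int_0^p2s\Prob_y(g<q/s)\,\mathrm{d}s\le512(1+\bar v)\eps^2t.
\]
The schedule does not depend on $y$. For some $y$, the expected sum over the experiments is therefore at most $512(1+\bar v)\eps^2T$, which proves (b).
\end{proof}

\section{Conclusion and discussion}

A static on-site potential of constant strength suffices to learn the Fermi-Hubbard model on any bounded-degree graph in time $\OO(\eps^{-1}\log\eta^{-1})$, independently of the system size. The $\tilde\OO(N\eps^{-2})$ gate insertions of \cite{NLY} are not needed. The price is $\OO(\log\eps^{-1})$ rounds of adaptivity and, on graphs of exponential growth, one more logarithmic factor in the number of experiments. By Proposition~\ref{prop:lower}, some adaptivity is unavoidable for this kind of control.

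Two theoretical questions remain. Our reduction to a free species uses the fact that only opposite spins interact, and we do not know whether the result extends to general local interactions. We also do not know whether an arbitrarily weak fixed potential can give a size-independent $\OO(\eps^{-1})$ evolution time.

On the experimental side, the constants in \eqref{eq:const} are far too large for direct use, and the strength actually needed on a given lattice is still to be determined. It would also be useful to tolerate a small density of preparation defects in the empty or full species (Remark~\ref{rem:spam}).

\end{document}
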